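# Two-Rate HO-SFL: A Schur Complement Determines the Cost of Backprop-Free Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid-order split federated learning (HO-SFL), the server backpropagates while the clients estimate gradients from $P$ perturbed forward passes. Existing guarantees pay for the client dimension $d_c$ or the client's curvature, even when the server could undo most of the clients' estimation errors. We determine how much of this cost the server can remove. The slowdown is a fixed point $\gamma^*$ defined by the trace of a regularized Schur complement of the Hessian, and it is attained by making the server's learning rate $\gamma^*$ times the clients'. For convex objectives at high accuracy, $\widetilde\Theta(\gamma^*\sigma^2/(K\varepsilon^2))$ rounds are necessary and sufficient to reach an $\varepsilon$-stationary point, with $K$ clients per round and gradient variance $\sigma^2$. The lower bound covers every algorithm with forward-only clients. We also prove a non-convex upper bound. When the server can undo client displacements with bounded gain, the optimal convex slowdown is $\sqrt{d_c/P}$. On the same class, a common learning rate costs $\Omega(d_c/P)$ and freezing the clients costs $\Omega(d_c)$.

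## 1 Introduction

Split learning keeps the first layers of a model on edge devices and moves the rest to a server. Backpropagation through even these few layers can exhaust a device's memory. HO-SFL (Chen et al., 2026a) avoids it: the server returns the activation gradient, and the clients combine this gradient with perturbed forward passes to form a zeroth-order (ZO) update. Its rate is $\mathcal O(\sqrt{d_c/(PT)})$ after $T$ rounds, which corresponds to a slowdown of $d_c/P$ in the number of rounds.

That analysis adds the errors of the two sides separately. The two sides, however, compute one function. A client's ZO step is mostly a random displacement of its parameters, and the layers above the cut may be able to compensate for it. Compensation has its own cost, because a server that reacts faster also amplifies its own gradient noise. This leads to the following question:

*How much of the clients' zeroth-order slowdown can a first-order server remove?*

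We answer it in terms of the client curvature that remains after the server has responded. The contributions are as follows.

- **A non-convex guarantee.** With two learning rates, the client dimension is replaced by the trace of a regularized Schur complement (Theorem 4.5). This trace never exceeds that of the client Hessian. On problems where the latter is of order $d_c$, the dimension factor in the rate can fall from $(d_c/P)^{1/2}$ to $(d_c/P)^{1/4}$.
- **The minimax cost for convex objectives.** For every admissible bound on this trace, we prove upper and lower bounds that match up to logarithms at high accuracy (Theorems 4.7 and 4.8). The lower bound allows unlimited server computation and adaptive perturbations.
- **A separation.** On one problem class, the two-rate method is polynomially faster than HO-SFL with any common learning-rate schedule, and than any method that freezes the clients (Corollary 4.9).

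## 2 Related Work

Three lines of work bear on these results.

### 2.1 Hybrid-Order Training

Zhang et al. (2024) tested ZO updates in shallow layers combined with backpropagation in deep layers. HO-SFL and HOSL (Lnu et al., 2026) have rates governed by $d_c/P$, and HO-FL (Chen et al., 2026b) moves the hybrid scheme onto the device. HERON-SFL (Kou et al., 2026) replaces the dimension by the effective rank of the client's local Hessian. Separate learning rates already appear in HOSL, in HERON-SFL and in Ma et al. (2026). Gladin et al. (2021) study mixed oracles through nested solvers. To our knowledge, none of these analyses uses the coupling between the blocks to reduce the dimension factor.

### 2.2 Curvature in Zeroth-Order Optimization

Malladi et al. (2023) and Yue et al. (2023) showed that the Hessian trace can replace the dimension. Akiyama (2026) and Peng et al. (2026) need only pointwise bounds of trace type. Peng et al. also prove that the trace is the optimal factor for randomized pure ZO methods in high dimension. We show that it is no longer the right factor when another block has gradient access.

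### 2.3 Analytical Tools

Eliminating one block is the idea of variable projection (Golub and Pereyra, 1973) and of two-timescale approximation (Borkar, 1997). Using a Moreau envelope as a potential follows Davis and Drusvyatskiy (2019), and random stopping follows Ghadimi and Lan (2013).

Our doubling of the envelope parameter is modeled on recursive regularization (Allen-Zhu, 2018), which yields the first-order noise cost $\widetilde\Theta(\sigma^2/\varepsilon^2)$ (Foster et al., 2019). An actual regularizer would add curvature in all $d_c$ client directions. We therefore use it only in the analysis, and the algorithm runs a step-decay schedule (cf. Ge et al., 2019). The lower bound applies Assouad's method to adaptive linear measurements, as in Arias-Castro et al. (2013) and Duchi et al. (2015).

## 3 Methodology

### 3.1 System Model

We use the model of Chen et al. (2026a). The parameters are $\theta=[\theta_c;\theta_s]\in\mathbb R^{d_c+d_s}$. A sample $(x,y)$ has loss $\ell(f_s(f_c(x;\theta_c);\theta_s),y)$, and $\mathcal L(\theta)$ is the expected loss averaged over clients.

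In round $t$, each of $K$ sampled clients $m\in\mathcal S_t$ uploads an activation and a label, and receives the activation gradient $\lambda_m^t$. Let $g^t=[g_c^t;g_s^t]$ be the average of the $K$ sample gradients. The server computes $g_s^t$. The clients use shared directions $u_1^t,\dots,u_P^t\sim\mathcal N(0,I_{d_c})$, drawn independently of everything else, to form

$$
\hat g_c^t=\frac1{P\mu K}\sum_{p=1}^P\sum_{m\in\mathcal S_t}\big\langle\lambda_m^t,\ f_c(x_m^t;\theta_c^t+\mu u_p^t)-f_c(x_m^t;\theta_c^t)\big\rangle\,u_p^t .\tag{1}
$$

### 3.2 Theoretical Motivation: A Schur Complement Perspective

Partition $H=\nabla^2\mathcal L(\theta)$ into client and server blocks. Whenever $H_{ss}+\rho I\succ0$, let

$$
S_\rho(\theta)=H_{cc}-H_{cs}(H_{ss}+\rho I)^{-1}H_{sc}.
$$

Equivalently,

$$
u^\top S_\rho u=\min_z\ \big\{[u;z]^\top H[u;z]+\rho\|z\|^2\big\}.\tag{2}
$$

Thus $S_\rho$ measures the cost of a client displacement $u$ after the best server response $z$, when server movement has price $\rho$.

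**Definition 3.1 (Profile and Critical Ratio).** A *profile* is a nondecreasing function $\tau:(0,\infty)\to[0,\infty)$ such that $\tau(\rho)/\rho$ is nonincreasing. For $a>0$ and $\gamma\ge1$, put

$$
N(a,\gamma)=\min\Big\{d_c,\ \frac{\tau(a/\gamma)}a\Big\},\qquad Q(a,\gamma)=\gamma+\frac{N(a,\gamma)}P .
$$

The *critical ratio* is

$$
\gamma^*(a)=\min\{\gamma\ge1:\ N(a,\gamma)\le P\gamma\}.
$$

Profiles are continuous, and $N$ is nonincreasing in both arguments. Hence the minimum exists, $Q(a,\gamma^*(a))\le2\gamma^*(a)$, and $N(a,\gamma^*(a))=P\gamma^*(a)$ whenever $\gamma^*(a)>1$.

A profile will serve as an upper bound on $\operatorname{tr}S_\rho$. For smooth convex $\mathcal L$, equation (2) shows that $\sup_\theta\operatorname{tr}S_\rho(\theta)$ is itself a profile. Informally, $N$ counts the client directions that the server has not compensated at curvature scale $a$. Raising $\gamma$ lowers this count but adds server noise, and $\gamma^*$ balances the two effects.

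Three examples illustrate the definition for a $\beta$-smooth objective.

1. **No structure.** Since $S_\rho\preceq H_{cc}$, any nonnegative constant bound on $\operatorname{tr}H_{cc}$ is valid. One such bound is $\beta d_c$.
2. **Linearized fine-tuning.** For least squares with predictor $\langle\phi_c,\theta_c\rangle+\langle\phi_s,\theta_s\rangle$, equation (2) gives
$$\operatorname{tr}S_\rho=\min_W\ \mathbb E\|\phi_c-W^\top\phi_s\|^2+\rho\|W\|_F^2 .$$
This is the ridge cost of predicting the client's features from the server's.
3. **Compensation in all but $r$ directions.** Let $\mathcal L(\theta)=G(C\theta_c,\ \theta_s+W\theta_c)$, where $C$ has $r$ rows and $\|W\|_F^2\le n$. Neither matrix is known to the algorithm. Taking $z=-Wu$ in (2) for $u\in\ker C$, and $z=0$ for $u\perp\ker C$, gives
$$\operatorname{tr}S_\rho\le\tau(\rho)=r\beta+n\rho.\tag{3}$$
If $\|W\|_{\rm op}\le1$, one may take $n=d_c$.

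### 3.3 The Two-Rate Method

The messages, forward passes and memory use are those of HO-SFL. The update is

$$
\theta_c^{t+1}=\theta_c^t-\eta\,\hat g_c^t,\qquad \theta_s^{t+1}=\theta_s^t-\gamma\eta\,g_s^t .\tag{4}
$$

The original method has $\gamma=1$. For non-convex objectives we keep $\eta$ constant. For convex objectives we use the following schedule.

> **Algorithm 1: Staged Two-Rate HO-SFL**
>
> **Input:** accuracy $\varepsilon$, radius $R$, smoothness $\beta$, noise level $\sigma$, profile $\tau$.
>
> Set $\gamma=\gamma^*(\varepsilon/R)$ and $J=1+\lfloor\log_2(\beta R/\varepsilon)\rfloor$. For $j=0,\dots,J-1$:
>
> 1. Set $a_j=2^j\varepsilon/R$, $\ T_j=\big\lceil1536\,\gamma\,\big(\beta/a_j+J\sigma^2/(K\varepsilon^2)\big)\big\rceil$ and $\eta_j=8/(a_jT_j)$.
> 2. Draw $t_j$ uniformly from $\{0,\dots,T_j-1\}$, and run $t_j$ rounds of (4) with $\eta=\eta_j$.
>
> **Output:** the last iterate $\theta^{\rm out}$.

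## 4 Convergence Analysis

This section states the guarantees. The proofs are in Appendix A.

### 4.1 Assumptions

**Assumption 4.1 (Smoothness).** $\mathcal L$ is $C^2$ and bounded below by $\mathcal L^*$. For some $0\le\omega\le\beta$ and all $\theta$,

$$-\operatorname{diag}(\beta I_{d_c},\omega I_{d_s})\preceq\nabla^2\mathcal L(\theta)\preceq\beta I .$$

The Hessian condition holds with $\omega=\beta$ for every $\beta$-smooth $C^2$ objective. For convex objectives we take $\omega=0$.

**Assumption 4.2 (Noise and Client Regularity).** Given the past, $g^t$ has mean $\nabla\mathcal L(\theta^t)$ and variance at most $\sigma^2/K$. Each map $\theta_c\mapsto\langle\lambda_m^t,f_c(x_m^t;\theta_c)\rangle$ has a $\Gamma^2$-Lipschitz gradient.

Here $\sigma^2$ includes client heterogeneity, so it corresponds to $\sigma^2+\kappa^2$ in Chen et al. (2026a).

**Assumption 4.3 (Residual Curvature).** For a profile $\tau$, we have $\operatorname{tr}S_\rho(\theta)\le\tau(\rho)$ for all $\theta$ and all $\rho>\omega$.

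Write $\mathcal E_\mu=\mu^2\Gamma^4(d_c+4)^4/4$ for the finite-difference error. It can be made arbitrarily small through $\mu$, at no cost in rounds.

### 4.2 Properties of the Two-Rate Update

Fix $\gamma\ge1$. Put $w=[\theta_c;\theta_s/\sqrt\gamma]$ and $F(w)=\mathcal L(\theta)$. In these coordinates, both blocks have learning rate $\eta$. For $a>0$ and a vector $\zeta$, define the tilted Moreau envelope

$$
M(w)=\min_{w'}\Big\{F(w')-\langle\zeta,w'\rangle+\frac a2\|w-w'\|^2\Big\}.\tag{5}
$$

The ZO noise raises this potential in proportion to $N/P$, rather than $d_c/P$.

**Proposition 4.4 (One-Round Bound).** Let Assumptions 4.1–4.3 hold. Suppose that $\nabla^2F\succeq-\frac a2I$, $a>\gamma\omega$, $a\eta\le1$, and that $\zeta$ is determined before round $t$. With $h=\nabla M(w^t)$,

$$
\mathbb E_tM(w^{t+1})\le M(w^t)-\eta\langle h,\nabla F(w^t)\rangle+\frac\eta8\|h\|^2+3a\eta^2Q(a,\gamma)\Big(\|\nabla\mathcal L(\theta^t)\|^2+\frac{\sigma^2}K\Big)+\eta\mathcal E_\mu .
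$$

### 4.3 Main Convergence Results

**Theorem 4.5 (Non-Convex Objectives).** Let Assumptions 4.1–4.3 hold. Take $\gamma\ge1$ with $\gamma\omega\le\beta$, put $Q=Q(2\beta,\gamma)$, and let $0<\eta\le1/(24\beta Q)$. With $\Delta=\mathcal L(\theta^0)-\mathcal L^*$, the iterates of (4) satisfy

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\frac{4\Delta}{\eta T}+\frac{24\beta\eta Q\sigma^2}K+4\mathcal E_\mu .
$$

Optimizing $\eta$ and taking $\mu$ small gives the rate

$$
\mathcal O\Big(\frac{Q\beta\Delta}T+\sigma\sqrt{\frac{Q\beta\Delta}{KT}}\Big).\tag{6}
$$

The choice $\gamma=1$ is always allowed. It recovers the factor $1+d_c/P$ and its refinement by $\operatorname{tr}H_{cc}$. Larger ratios can do better.

**Corollary 4.6 (Fourth-Root Rate).** Under the profile (3) with $n\ge P$, the choice $\gamma=\min\{\sqrt{n/P},\beta/\omega\}$ gives

$$Q\le2\sqrt{\frac nP}+\frac r{2P}+\frac{\omega n}{\beta P}.$$

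In particular, if $n=d_c$, $r\le\sqrt{Pd_c}$ and $\omega\le\beta\sqrt{P/d_c}$, then the leading term of (6) is $\mathcal O\big((d_c/P)^{1/4}\sigma\sqrt{\beta\Delta/(KT)}\big)$.

*Proof.* Substitute $N(2\beta,\gamma)\le r/2+n/\gamma$ into the definition of $Q$. ∎

For example, take $\mathcal L=\frac\beta8\|\theta_s+\theta_c\|^2+\varphi(\theta_{c,1})$, where $\varphi$ is any $C^2$, $\beta/2$-smooth function that is bounded below. Here $r=1$, $n=d_c$ and $\omega=0$. The client must be trained, and $\operatorname{tr}H_{cc}$ is of order $\beta d_c$, so bounds based on the client's effective rank give no improvement.

**Theorem 4.7 (Convex Objectives).** Let $\mathcal L$ be convex, with a minimizer within distance $R$ of $\theta^0$, and let Assumptions 4.1–4.3 hold with $\omega=0$. If $\varepsilon\le\beta R$ and $\mathcal E_\mu\le\varepsilon^2/(160J)$, then Algorithm 1 achieves $\mathbb E\|\nabla\mathcal L(\theta^{\rm out})\|^2\le\varepsilon^2$. Its number of rounds is at most

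$$
1536\,\gamma^*(\varepsilon/R)\Big(\frac{2\beta R}\varepsilon+\frac{J^2\sigma^2}{K\varepsilon^2}\Big).
$$

### 4.4 Optimality

A *$T$-round hybrid-order algorithm* knows $f_c$, $f_s$ and $\ell$, draws $KT$ samples, and sees their labels. It accesses the inputs $x$ only by evaluating $f_c(x;\cdot)$, at most $K(P+1)T$ times in total. It sees the full activations, may choose its queries adaptively, and may revisit samples. All other computation, including server backpropagation, is free.

Let $\mathcal C(\tau)$ be the class of problems in Theorem 4.7, for fixed $\beta,R,\sigma,d_c,d_s$.

**Theorem 4.8 (Lower Bound).** Let $\tau$ be any profile, $d_s\ge d_c$ and $\varepsilon\le\beta R/4$. For every $T$-round hybrid-order algorithm with

$$
T\le\frac{\gamma^*(\varepsilon/R)\,\sigma^2}{288K\varepsilon^2},
$$

some problem in $\mathcal C(\tau)$ has $\mathbb E\|\nabla\mathcal L(\theta^{\rm out})\|^2\ge2\varepsilon^2$.

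If also $\varepsilon\le\sigma^2/(K\beta R)$, the noise term dominates in Theorem 4.7. **The minimax number of rounds is then $\gamma^*(\varepsilon/R)\,\sigma^2/(K\varepsilon^2)$, up to a factor $\mathcal O(J^2)$.**

**Corollary 4.9 (Square-Root Law).** Let $\tau(\rho)=n\rho$ for an integer $n$ with $P\le n\le d_c\le d_s$. Let $\varepsilon\le\min\{\beta R/4,\sigma^2/(K\beta R)\}$. The worst-case numbers of rounds on $\mathcal C(\tau)$ are as follows.

| Method | Rounds, in units of $\sigma^2/(K\varepsilon^2)$ |
|---|---|
| Any algorithm that evaluates the client only at $\theta_c^0$ | at least $n/32$ |
| HO-SFL with a common learning rate $\eta_t$ | at least $n/(32P)$ |
| Any hybrid-order algorithm | at least $\sqrt{n/P}/288$ |
| Algorithm 1 | $\mathcal O(J^2\sqrt{n/P})$ |

The second row allows any schedule and any affine combination of the iterates as output, provided both are chosen independently of the samples and perturbations.

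**Remark 4.10.** At $R=4\varepsilon/\beta$, the hard problems have $\Delta=4\varepsilon^2/\beta$. Since $\gamma^*(\beta/4)\ge\gamma^*(2\beta)$, they require $\Omega(\gamma^*(2\beta)\beta\Delta\sigma^2/(K\varepsilon^4))$ rounds. Thus, for $\omega=0$, no algorithm has a guarantee of the form (6) with a factor of smaller order than the $2\gamma^*(2\beta)$ given by Theorem 4.5.

## 5 Discussions

**Tuning and Communication.** The critical ratio is both the slowdown and a near-optimal ratio of learning rates. The algorithm never computes a Hessian and uses the profile only through scalar parameters. In Corollary 4.6, the total number $PT$ of aggregated scalars grows as $\sqrt{Pd_c}$ at fixed accuracy, compared with $d_c$ in the original bound.

**Scope.** The minimax characterization concerns convex objectives. Remark 4.10 shows that the non-convex factor is sharp when $\omega=0$, but it does not settle the joint dependence on the profile and $\varepsilon$. The non-convex gain also requires $\omega\ll\beta$, and we do not know whether this is necessary. The lower bound treats the client as a black box, so it does not cover methods that inspect its inputs or internal layers. We report no experiments, and the profiles of practical language-model splits remain to be measured.

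## 6 Conclusion

The cost of a backprop-free client depends on the curvature that the server cannot compensate quickly enough. A fixed point of a Schur complement trace measures this cost. For convex objectives at high accuracy, HO-SFL with two learning rates and step decay attains it up to logarithms, and no algorithm with forward-only clients does better.

## Appendix A: Proofs

### A.1 Notation

Let $\mathbb E_t$ denote expectation given the history before round $t$, and write $\|z\|_B^2=z^\top Bz$. In the rescaled coordinates,

$$
\nabla F=\begin{bmatrix}\nabla_c\mathcal L\\ \sqrt\gamma\,\nabla_s\mathcal L\end{bmatrix},\qquad
\nabla^2F=\begin{bmatrix}H_{cc}&\sqrt\gamma H_{cs}\\ \sqrt\gamma H_{sc}&\gamma H_{ss}\end{bmatrix}\preceq B:=\operatorname{diag}(\beta I,\gamma\beta I).
$$

In A.2–A.4, assume that $a>\gamma\omega$ and that $\nabla^2F\succeq-\nu I$ with $0\le\nu\le a/2$. Then (5) has a unique minimizer $\hat w$, corresponding to a parameter vector $\hat\theta$, and

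$$
h:=\nabla M(w)=a(w-\hat w)=\nabla F(\hat w)-\zeta.\tag{7}
$$

### A.2 Curvature of the Envelope

**Lemma A.1.** $M$ is $C^2$, $\|\nabla^2M\|_{\rm op}\le a$, and $\operatorname{tr}[\nabla^2M]_{cc}\le aN(a,\gamma)$.

*Proof.* Put $\widetilde H=\nabla^2F(\hat w)$. The implicit function theorem applied to (7) gives

$$\nabla^2M(w)=aI-a^2(\widetilde H+aI)^{-1}.$$

Since $\widetilde H+aI\succeq\frac a2I$, the eigenvalues of $\nabla^2M$ lie in $[-a,a]$.

The Schur complement of the server block of $\widetilde H+aI$ is

$$H_{cc}+aI-\gamma H_{cs}(\gamma H_{ss}+aI)^{-1}H_{sc}=S_{a/\gamma}(\hat\theta)+aI\succ0 .$$

Block inversion therefore gives $[\nabla^2M]_{cc}=aI-a^2(S_{a/\gamma}(\hat\theta)+aI)^{-1}$. Each eigenvalue $s>-a$ of $S_{a/\gamma}(\hat\theta)$ contributes $as/(s+a)\le\min\{s,a\}$ to the trace. The trace is thus at most $\min\{\tau(a/\gamma),ad_c\}=aN(a,\gamma)$. ∎

### A.3 Alignment with the Gradient

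**Lemma A.2.** Let $G=\nabla F(w)-\zeta$ and $h'=(1-\nu/a)h$. Then

$$
\langle h,G\rangle\ \ge\ \Big(1-\frac\nu a\Big)\|h\|^2+a\|G-h'\|^2_{(B+\nu I)^{-1}}\ \ge\ a\|G\|^2_{(B+aI)^{-1}} .
$$

*Proof.* Let $C$ be the average of $\nabla^2F+\nu I$ over the segment from $\hat w$ to $w$. By (7), $G-h'=Ch/a$. Since $0\preceq C\preceq B+\nu I$, we have $C(B+\nu I)^{-1}C\preceq C$. Therefore

$$\langle h,G-h'\rangle=\frac1a h^\top Ch\ge a\|G-h'\|^2_{(B+\nu I)^{-1}},$$

which is the first inequality.

For the second, write $(1-\nu/a)\|h\|^2=a\|h'\|^2/(a-\nu)$. Since $B$ is diagonal, we may apply $x^2/b+y^2/c\ge(x+y)^2/(b+c)$ in each coordinate. ∎

### A.4 Proof of Proposition 4.4

Drop the index $t$, and write $d=d_c$, $N=N(a,\gamma)$ and $Q=Q(a,\gamma)$.

**Decomposition.** By the chain rule and Assumption 4.2,

$$
\hat g_c=\frac1P\sum_p\langle g_c,u_p\rangle u_p+b,\qquad\|b\|\le\frac{\mu\Gamma^2}{2P}\sum_p\|u_p\|^3 .
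$$

Since $\mathbb E\|u_p\|^6=d(d+2)(d+4)$, Jensen's inequality gives $(d+4)\,\mathbb E\|b\|^2\le\mathcal E_\mu$.

Condition on $g$ and let $\bar g=g_c/\|g_c\|$, taking any unit vector if $g_c=0$. Splitting each $u_p$ into its independent components along and orthogonal to $\bar g$ gives

$$
\frac1P\sum_p\langle g_c,u_p\rangle u_p=Xg_c+\|g_c\|\sqrt{X/P}\;Z,\qquad X=\frac1P\sum_p\langle\bar g,u_p\rangle^2 .
$$

Here $Z$ is standard Gaussian on $\bar g^\perp\subset\mathbb R^d$ and is independent of $X$. Also $\mathbb EX=1$ and $\mathbb EX^2=1+2/P\le3$. The step in $w$ is therefore $\delta_1+\delta_2-\eta[b;0]$, where

$$
\delta_1=-\eta\,[Xg_c;\ \sqrt\gamma g_s],\qquad\delta_2=-\eta\|g_c\|\sqrt{X/P}\,[Z;0].
$$

**The term $\delta_1$.** Its conditional mean is $-\eta\nabla F(w)$. Since $M$ is $a$-smooth,

$$
\mathbb E_tM(w+\delta_1)\le M(w)-\eta\langle h,\nabla F(w)\rangle+\frac{a\eta^2}2\mathbb E_t\big[3\|g_c\|^2+\gamma\|g_s\|^2\big].
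$$

**The term $\delta_2$.** For fixed $w'$ and $\bar g$, Gaussian integration by parts and Lemma A.1 give

$$
\frac{d}{ds}\mathbb E_ZM\big(w'-\sqrt s\,[Z;0]\big)=\frac12\mathbb E_Z\Big[\operatorname{tr}[\nabla^2M]_{cc}-\bar g^\top[\nabla^2M]_{cc}\,\bar g\Big]\le\frac{a(N+1)}2 .
$$

Condition on $(g,X)$, take $w'=w+\delta_1$, and integrate from $0$ to $s=\eta^2\|g_c\|^2X/P$. Adding $\delta_2$ thus raises the expectation by at most $\frac{a\eta^2}2\cdot\frac{N+1}P\,\mathbb E_t\|g_c\|^2$.

Put $\delta=\delta_1+\delta_2$. Since $\max\{3+(N+1)/P,\gamma\}\le4Q$,

$$
\mathbb E_tM(w+\delta)\le M(w)-\eta\langle h,\nabla F(w)\rangle+2a\eta^2Q\,\mathbb E_t\|g\|^2.\tag{8}
$$

**The remainder $b$.** Smoothness, Young's inequality and $a\eta\le1$ give

$$
\begin{aligned}
M(w^{t+1})-M(w+\delta)&\le\eta(\|h\|+a\|\delta\|)\|b\|+\tfrac a2\eta^2\|b\|^2\\
&\le\frac\eta8\|h\|^2+\frac{a\|\delta\|^2}{2(d+2)}+\eta(d+4)\|b\|^2 .
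\end{aligned}
$$

Moreover,

$$\mathbb E_t\|\delta\|^2=\eta^2\,\mathbb E_t\Big[\Big(1+\frac{d+1}P\Big)\|g_c\|^2+\gamma\|g_s\|^2\Big]\le(d+2)\,\eta^2Q\,\mathbb E_t\|g\|^2 .$$

Adding these bounds to (8) and using $\mathbb E_t\|g\|^2\le\|\nabla\mathcal L\|^2+\sigma^2/K$ proves the proposition. ∎

### A.5 Proof of Theorem 4.5

Take $\zeta=0$, $a=2\beta$ and $\nu=\beta$. These choices are valid because $\gamma\omega\le\beta$. Lemma A.2 gives $\langle h,\nabla F\rangle\ge\frac12\|h\|^2$, and also

$$
\langle h,\nabla F\rangle\ge\frac23\|\nabla_c\mathcal L\|^2+\frac{2\gamma}{\gamma+2}\|\nabla_s\mathcal L\|^2\ge\frac23\|\nabla\mathcal L\|^2 .
$$

Hence $\langle h,\nabla F\rangle-\frac18\|h\|^2\ge\frac34\langle h,\nabla F\rangle\ge\frac12\|\nabla\mathcal L\|^2$. Since $3a\eta Q\le1/4$, Proposition 4.4 yields

$$
\mathbb E_tM(w^{t+1})\le M(w^t)-\frac\eta4\|\nabla\mathcal L(\theta^t)\|^2+\frac{6\beta\eta^2Q\sigma^2}K+\eta\mathcal E_\mu .
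$$

Take expectations and sum over $t$, using $M(w^0)\le\mathcal L(\theta^0)$ and $M\ge\mathcal L^*$. ∎

### A.6 Proof of Theorem 4.7

Here $\nu=0$. Put $Q=2\gamma$. For every stage $j$, we have $a_j\le\beta$, $Q(a_j,\gamma)\le Q$ and $\eta_j\le1/(96\beta Q)$.

**Potentials.** Let $w_j$ be the first point of stage $j$, and let $M_j$ be the envelope (5) with parameters $(a_j,\zeta_j)$. Set $\zeta_0=0$ and $\zeta_{j+1}=\nabla F(\hat w_{j+1})$, where $\hat w_{j+1}$ is the minimizer defining $M_j(w_{j+1})$. These tilts are used only in the proof.

Each $\zeta_j$ is a gradient of the convex function $F$, so $F-\langle\zeta_j,\cdot\rangle$ attains its minimum. This minimum bounds $M_j$ from below everywhere. Define

$$
\Phi_j=M_j(w_j)-\min_w\{F(w)-\langle\zeta_j,w\rangle\}\ge0,\qquad V_j=\mathbb E\Big[\|\zeta_j\|^2+\frac{a_j}4\Phi_j\Big].
$$

Rescaling does not increase distances, so $\Phi_0\le a_0R^2/2$ and $V_0\le\varepsilon^2/8$.

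**One stage.** Drop the index $j$. At an iterate $w$, put $q=\nabla F(\hat w)=\zeta+h$ and $e=\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\hat\theta)\|$. Then $\|\nabla F(w)-\nabla F(\hat w)\|_{B^{-1}}^2=e^2/\beta$, and Lemma A.2 gives

$$
\langle h,\nabla F(w)\rangle\ge\langle h,\zeta\rangle+\|h\|^2+\frac a\beta e^2=\frac12\big(\|q\|^2-\|\zeta\|^2+\|h\|^2\big)+\frac a\beta e^2 .
$$

Since $\gamma\ge1$, we have $\|\nabla\mathcal L(\theta)\|\le\|q\|+e$. Therefore $\|\nabla\mathcal L(\theta)\|^2\le2e^2+4\|h\|^2+4\|\zeta\|^2$. Substitute both bounds into Proposition 4.4 and use $3a\eta Q\le a/(32\beta)\le1/32$. This gives

$$
\|q\|^2+\frac12\|h\|^2+\frac a\beta e^2\le\Big(1+\frac a{4\beta}\Big)\|\zeta\|^2+\frac2\eta\big(M(w^t)-\mathbb E_tM(w^{t+1})\big)+\frac{6a\eta Q\sigma^2}K+2\mathcal E_\mu .
$$

The last two terms are at most $\varepsilon^2/(16J)$ and $\varepsilon^2/(80J)$, respectively.

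Let $U_j$ be the expectation of the left side at the stopping point $w_{j+1}$. For the analysis, extend the stage to $T_j$ rounds. Since $t_j$ is uniform and independent of this run, $U_j$ is the average of the expected left side over these rounds. Telescoping, with $2/(\eta_jT_j)=a_j/4$, gives

$$
U_j\le\Big(1+\frac{a_j}{4\beta}\Big)V_j+\frac{3\varepsilon^2}{40J}.\tag{9}
$$

**Changing stages.** The point $\hat w_{j+1}$ minimizes $F-\langle\zeta_{j+1},\cdot\rangle$. Use it as a candidate in the definition of $M_{j+1}(w_{j+1})$. By (7) and $a_{j+1}=2a_j$,

$$
\frac{a_{j+1}}4\Phi_{j+1}\le\frac{a_{j+1}^2}8\|w_{j+1}-\hat w_{j+1}\|^2=\frac12\|\nabla M_j(w_{j+1})\|^2 .
$$

Since $\zeta_{j+1}$ is the value of $q$ at $w_{j+1}$, it follows that $V_{j+1}\le U_j$. As $\sum_ja_j\le2\beta$, iterating (9) gives

$$U_{J-1}\le\exp(1/2)\Big(\frac18+\frac3{40}\Big)\varepsilon^2\le\frac{\varepsilon^2}3 .$$

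**Output.** In the last stage $a>\beta/2$, so

$$\|\nabla\mathcal L(\theta)\|^2\le3\|q\|^2+\tfrac32e^2\le3\Big(\|q\|^2+\frac a\beta e^2\Big).$$

Hence $\mathbb E\|\nabla\mathcal L(\theta^{\rm out})\|^2\le3U_{J-1}\le\varepsilon^2$. The round count follows from $t_j\le T_j-1$ and $\sum_j1/a_j\le2R/\varepsilon$. ∎

### A.7 The Hard Problems

Let $\alpha=2\varepsilon/R\le\beta/2$ and $\theta^0=0$. Choose an integer $1\le k\le d_c\le d_s$ and numbers $\alpha_c,\alpha_s\ge0$ with $\max\{\alpha_c,\alpha_s\}=\alpha$. Let $\Pi$ extract the first $k$ coordinates. The unknown is a vector $v\in\{\pm\delta\}^k$, where $\delta^2=\alpha R^2/k$.

All clients draw independent inputs and labels

$$
x\sim\mathcal N\Big(-\sqrt{\alpha_c}\,v,\ \frac{\sigma^2}{2k}I_k\Big),\qquad y\sim\mathcal N\Big(\sqrt{\alpha_s}\,v,\ \frac{\sigma^2}{2k}I_k\Big).
$$

The client outputs $(z,z')=(\Pi\theta_c,\langle x,\Pi\theta_c\rangle)$. The server's loss is

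$$\tfrac12\|\sqrt{\alpha_c}\,z-\sqrt{\alpha_s}\,\Pi\theta_s\|^2+z'+\langle y,\Pi\theta_s\rangle .$$

Write $A\theta=\sqrt{\alpha_c}\,\Pi\theta_c-\sqrt{\alpha_s}\,\Pi\theta_s$, so that $AA^\top=(\alpha_c+\alpha_s)I_k$. Then $\mathcal L(\theta)=\frac12\|A\theta-v\|^2-\frac12\|v\|^2$, and

$$
\|\nabla\mathcal L(\theta)\|^2=(\alpha_c+\alpha_s)\|A\theta-v\|^2,\qquad\operatorname{tr}S_\rho=\frac{k\alpha_c\rho}{\alpha_s+\rho}.\tag{10}
$$

This objective is convex and $\beta$-smooth. It has a minimizer of norm $\|v\|/\sqrt\alpha=R$, and its initial gap is $\|v\|^2/2=\varepsilon R$. Assumption 4.2 holds with $\Gamma=0$.

**Lemma A.3.** Suppose an algorithm uses at most $n_s$ samples and at most $n_f$ forward passes at nonzero parameters, where

$$
\mathcal I:=\frac{16\varepsilon^2}{\sigma^2}\Big(\frac{\alpha_s}\alpha\,n_s+\frac{\alpha_c}\alpha\cdot\frac{n_f}k\Big)\le\frac12 .
$$

Then $\mathbb E\|\nabla\mathcal L(\theta^{\rm out})\|^2\ge2\varepsilon^2$ for some $v$.

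*Proof.* Let $\mathbb P_v$ be the law of the transcript, including the algorithm's own randomness. Let $v^i$ be $v$ with coordinate $i$ flipped.

A forward pass reveals one linear measurement of one input $x$. Orthogonalize its direction against the earlier queries on that input. If the result is zero, the pass carries no information. Otherwise the pass is equivalent to observing $\langle x,c\rangle$ for a unit vector $c$ orthogonal to those queries.

By induction and Gaussian isotropy, the unobserved component of $x$ keeps its original Gaussian law given the history. The new observation therefore has conditional law $\mathcal N(-\sqrt{\alpha_c}\langle v,c\rangle,\sigma^2/(2k))$. The chain rule for relative entropy gives

$$
\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^i})\le\frac{4k\delta^2}{\sigma^2}\Big(\alpha_sn_s+\alpha_c\,\mathbb E_v\sum_{\text{informative passes}}c_i^2\Big).
$$

Since $\sum_ic_i^2=1$ and $4k\delta^2\alpha=16\varepsilon^2$, the average of this divergence over $i$ is at most $\mathcal I$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})$ over $v$ and $i$ is at most $\sqrt{\mathcal I/2}\le1/2$.

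Put $\hat v=A\theta^{\rm out}$. Because $(\hat v_i-\delta)^2+(\hat v_i+\delta)^2\ge2\delta^2$,

$$
\tfrac12\Big[\mathbb E_v(\hat v_i-v_i)^2+\mathbb E_{v^i}(\hat v_i+v_i)^2\Big]\ge\delta^2\big(1-\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})\big).
$$

Sum over $i$ and average over $v$. Some $v$ then has $\mathbb E_v\|\hat v-v\|^2\ge k\delta^2/2=\alpha R^2/2$. By (10), $\mathbb E_v\|\nabla\mathcal L(\theta^{\rm out})\|^2\ge\alpha^2R^2/2=2\varepsilon^2$. ∎

### A.8 Proof of Theorem 4.8

Write $a=\varepsilon/R=\alpha/2$ and $\gamma^*=\gamma^*(a)$. We apply Lemma A.3 with $n_s=KT$ and $n_f=2PKT\ge K(P+1)T$.

**Case $\gamma^*<2$.** Take $k=1$, $\alpha_c=0$ and $\alpha_s=\alpha$. Then $\operatorname{tr}S_\rho=0$, and $\mathcal I=16\varepsilon^2KT/\sigma^2\le1/9$.

**Case $\gamma^*\ge2$.** Here $N(a,\gamma^*)=P\gamma^*$. Take

$$k=\lfloor P\gamma^*/2\rfloor,\qquad\alpha_c=\alpha,\qquad\alpha_s=\alpha/\gamma^* .$$

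Then $P\gamma^*/4\le k\le d_c$ and $k\alpha_c\le aP\gamma^*\le\tau(a/\gamma^*)\le\tau(\alpha_s)$. By (10) and the two monotonicity properties of a profile,

$$\operatorname{tr}S_\rho\le\tau(\alpha_s)\min\{1,\rho/\alpha_s\}\le\tau(\rho)\qquad\text{for all }\rho>0 .$$

The problem therefore lies in $\mathcal C(\tau)$, and

$$\mathcal I\le\frac{16\varepsilon^2KT}{\sigma^2}\Big(\frac1{\gamma^*}+\frac8{\gamma^*}\Big)\le\frac12 .$$

Lemma A.3 gives the claim in both cases. ∎

### A.9 Proof of Corollary 4.9

Here $N(a,\gamma)=n/\gamma$, so $\gamma^*=\sqrt{n/P}$. Theorems 4.7 and 4.8 give the last two rows.

**Frozen client.** Take $k=1$, $\alpha_c=\alpha$ and $\alpha_s=\alpha/n$. By (10), $\operatorname{tr}S_\rho\le n\rho$. Since $\theta_c^0=0$, we have $n_f=0$. Lemma A.3 then applies whenever $T\le n\sigma^2/(32K\varepsilon^2)$.

**Common learning rate.** Take $k=n$, $\alpha_c=\alpha_s=\alpha$ and any $v$. Again $\operatorname{tr}S_\rho\le n\rho$. Put

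$$r^t=A\theta^t-v,\qquad\psi^t=A[\hat g_c^t;g_s^t]-2\alpha r^t .$$

The client is linear, so (1) is unbiased and the $\psi^t$ are martingale differences.

The vector $g_c^t$ is supported on the first $n$ coordinates. Given $g^t$ and the past, the perturbations give $\Pi\hat g_c^t$ a variance of $(n+1)\|g_c^t\|^2/P$. Since $\mathbb E_t\|g_c^t\|^2\ge\sigma^2/(2K)$,

$$\mathbb E\|\psi^t\|^2\ge\frac{\alpha n\sigma^2}{2PK}.$$

The update is the affine combination

$$r^{t+1}=(1-2\alpha\eta_t)\,r^t+2\alpha\eta_t\Big(-\frac{\psi^t}{2\alpha}\Big).$$

Condition on the schedule and the output weights. By induction,

$$A\theta^{\rm out}-v=c\,r^0-\sum_{t<T}c_t\frac{\psi^t}{2\alpha}$$

for deterministic coefficients with $c+\sum_tc_t=1$. Orthogonality of martingale differences, the Cauchy–Schwarz inequality and (10) give

$$
\mathbb E\|\nabla\mathcal L(\theta^{\rm out})\|^2\ge8\varepsilon^2c^2+(1-c)^2\,\frac{n\sigma^2}{4PKT}.
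$$

If $T\le n\sigma^2/(32PK\varepsilon^2)$, the right side is at least $8\varepsilon^2\big(c^2+(1-c)^2\big)\ge4\varepsilon^2$. ∎
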